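# Kernel-Based Learning of Globally Stable Models for All Smooth Finite-Gain Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability constraints make an identified model safe to simulate, but they may exclude the system that produced the data. The kernel method of Scandella, Bin and Parisini guarantees input-to-state stability (ISS) or incremental ISS (δISS) by bounding the norm of the predictor. We show that its error on some stable linear systems is exponential in their order. We then replace the norm bound with a cascade of small-gain stages, computed from an unconstrained estimate in closed form for ISS and by convex kernel regressions for δISS. For every dataset, the model is globally exponentially ISS or δISS, with order and gain fixed in advance.

Suppose that the true predictor is continuously differentiable and has finite gain (incremental gain for δISS) on an operating box, and that two design integers exceed explicit thresholds. Then the uniform error on the box is at most a constant times that of the unconstrained estimate, plus an arbitrary tolerance. The gain assumption is necessary for such a bound. Consequently, a continuously differentiable predictor on a box has a globally exponentially δISS extension, possibly of higher order, exactly when its incremental gain on the box is finite. The guaranteed orders and constants are large, and numerical efficiency is not claimed.

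## I. Introduction

An identified model is often asked both to predict the next output and to remain stable when run in simulation. If the plant is stable, one would like to enforce the second property without biasing the first. This article gives a procedure that does so for every smooth predictor of finite order whose gain on a given operating box is finite.

For nonlinear models, stability is usually enforced through sufficient conditions. These are available for neural autoregressive models [3], several recurrent networks [4], [5], recurrent equilibrium networks [6], and kernel models of input-output operators [7]. Another option is to correct a nominal model so that a learned Lyapunov function decreases [8]. Approximation theorems are known for input-output maps with fading memory [9]–[11]. They concern the response to the input, which can be reproduced without output feedback. They do not provide a stable model that also reproduces the one-step predictor.

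The closest work is that of Scandella, Bin and Parisini [1], which extends [2]. Its main results [1, Thms. 3 and 4] guarantee ISS or δISS for every dataset, with respect to both the input and the prediction error. The authors note that their conditions become more restrictive as the order grows. They leave open how large the resulting loss is and how to avoid it.

We address both questions. Proposition 2 bounds the loss from below and shows that no fixed convex set of continuous stable predictors avoids it. Theorems 1 and 2 retain the stability guarantees of [1] for every dataset and add an accuracy guarantee. If the true predictor $f$ is $C^1$ with finite (incremental) gain on the box, and two design integers are large enough, then any estimate $\hat f$ is turned into a globally stable predictor $g$ with

$$\|g-f\|\le C\|\hat f-f\|+\tau .$$

The norms are uniform norms on the box, and $\tau>0$ is arbitrary. The constant $C$, the order of $g$ and its stability constants depend neither on the data nor on $\tau$. Corollary 1 shows that the gain assumption cannot be dropped. Corollary 2 gives consistency from one trajectory, under martingale-difference noise and persistent excitation of the box.

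Several ingredients are borrowed. Compositions of near-identity maps underlie invertible residual networks [12]. Zhang, Wang and Manchester [13] compose monotone dynamic layers to obtain models with a stable inverse, again through sufficient conditions. Our splitting of a predictor follows Bartlett, Evans and Long [14], who factor smooth bi-Lipschitz maps of a finite-dimensional ball by the classical rescaling $f(rz)/r$. Derivative constraints are handled by the covering technique of [15]. The new step is a factorization on infinite sequences whose factors are causal, time-invariant, globally defined and of fixed finite memory, and which tolerates errors in the uniform norm.

The procedure has real costs. The model has a much higher order than the plant, and its certified gain is exponential in the number of stages. The convex programs for δISS use grids whose size is exponential in the memory of a stage. The contribution is therefore theoretical, and no experiments are reported.

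*Paper organization:* Section II defines the target classes. Section III examines the method of [1] and introduces cascades. Sections IV and V treat ISS and δISS, and Section VI proves consistency. The longer proofs are in the Appendix.

*Notations:* We write $|\cdot|$ for the maximum norm of a vector and the supremum norm of a sequence. Lipschitz constants refer to this norm, while $|\cdot|_1$ and $|\cdot|_2$ have their usual meaning. We set $a_{s:t}=(a_s,\dots,a_t)$ and $\|f\|_X=\sup_X|f|$. The map $\operatorname{sat}_c$ clips each component to $[-c,c]$. The reproducing kernel Hilbert space (RKHS) of a kernel $k$ is $\mathcal H(k)$, with norm $|\cdot|_k$. A tilde denotes a difference, as in $\tilde y=y-y'$.

## II. Problem Formulation

Fix $m\ge1$ and put $d=2m+1$. For a pair $w=(y,u)$ of scalar output and input sequences, let $z_t(w)=(y_{t-m:t-1},u_{t-m:t})\in\mathbb R^d$. A *predictor of order $m$* is a function $f:\mathbb R^d\to\mathbb R$. Its predictions and residuals are

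$$f[w]_t=f(z_t(w)),\qquad E_fw=y-f[w].$$

The same notation is used for other orders. As in [1], $f$ defines the system

$$\Sigma(f):\qquad y_t=f[w]_t+\varepsilon_t,\quad t\ge0,$$

with state $x_t=(y_{t-m:t-1},u_{t-m:t-1})$ and inputs $u$ and $\varepsilon$.

**Definition 1** ([16], [17]). $\Sigma(f)$ is *δISS* if there are $\alpha\in\mathcal{KL}$ and $\kappa_{\rm u},\kappa_{\rm e}\in\mathcal K$ such that any two solutions satisfy

$$|\tilde x_t|\le\alpha(|\tilde x_0|,t)+\kappa_{\rm u}(|\tilde u_{0:t}|)+\kappa_{\rm e}(|\tilde\varepsilon_{0:t}|),\qquad t\ge0 .$$

It is *ISS* if each solution satisfies this bound without tildes. Either property is *exponential* if $\kappa_{\rm u},\kappa_{\rm e}$ are linear and $\alpha(s,t)=c\lambda^ts$ with $\lambda\in(0,1)$.

These properties imply the corresponding bounded-state and asymptotic-gain properties considered in [1], with zero bias.

Stability will be global, whereas accuracy is measured on an operating box, normalized to $K=[-1,1]^d$. Let $\mathcal B$ be the set of pairs $w=(y,u)$ indexed by $t\le0$ with $|w|\le1$. Predictors of possibly different orders are compared by

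$$\|g-f\|_{\mathcal B}=\sup_{w\in\mathcal B}\big|g[w]_0-f[w]_0\big| .$$

Truncating an element of $\mathcal B$ at a time $t\le0$ and shifting it gives another element of $\mathcal B$. Hence bounds proved at time $0$ also hold at earlier times.

**Definition 2.** A function $f:K\to\mathbb R$ has *incremental gain* $\Gamma\ge1$ on the box if

$$|w-w'|\le\Gamma\max\{|E_fw-E_fw'|,\ |u-u'|\}\tag{1}$$

for all $w,w'\in\mathcal B$. It has *gain* $\Gamma$ if $f(0)=0$ and (1) holds for all $w\in\mathcal B$ and $w'=0$.

Let $L\ge1$, and let $\omega\ge0$ be nondecreasing with $\omega(s)\to0$ as $s\to0$. The class $\mathcal F(\Gamma,L,\omega)$ consists of the functions $f\in C^1(K)$ with gain $\Gamma$ such that, for $z,z'\in K$,

$$|f(0)|\le L,\qquad|\nabla f(z)|_1\le L,\qquad|\nabla f(z)-\nabla f(z')|_1\le\omega(|z-z'|).\tag{2}$$

The class $\delta\mathcal F(\Gamma,L,\omega)$ is defined likewise, with incremental gain $\Gamma$. Every $f\in C^1(K)$ satisfies (2) for some $L$ and $\omega$. The next result, proved in Appendix A, shows that these classes cover all smooth, exponentially ISS or δISS systems $\Sigma(f)$.

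**Proposition 1.** *Let $f$ be a predictor that is $C^1$ on $K$. If $\Sigma(f)$ is ISS (resp. δISS) with $\kappa_{\rm e}(s)=O(s)$ as $s\to0$, then $f$ has finite gain (resp. finite incremental gain) on the box. For ISS, the condition on $\kappa_{\rm e}$ may be replaced by asymptotic stability of the linearization at the origin.*

Given a dataset of regressors $\bar z_t$ and outputs $\bar y_t$, $1\le t\le n$, we seek a predictor $g$ with two properties:

- **(G1)** $\Sigma(g)$ is ISS (resp. δISS), whatever the dataset.
- **(G2)** If the true predictor $f$ lies in $\mathcal F$ (resp. $\delta\mathcal F$), then $\|g-f\|_{\mathcal B}$ is comparable to the error of an unconstrained estimate.

## III. Methodology

### A. The norm-constrained method and its bias

For a model $g$ of order $m'$, the method of [1] solves a regularized least-squares problem in $\mathcal H(k)$ subject to $m'|g|_k^2\le\chi<1$. It certifies ISS when $k(a,a)\le|a|_2^2$, and δISS when $k(a,a)-2k(a,b)+k(b,b)\le|a-b|_2^2$. By the Cauchy–Schwarz inequality, these conditions give, respectively,

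$$|g(z)|\le\sqrt{\chi/m'}\,|z|_2,\qquad|g(z)-g(z')|\le\sqrt{\chi/m'}\,|z-z'|_2 .\tag{3}$$

Let $\mathsf D$ be the unit delay, and define linear predictors $f^\pm$ of order $m$ by $E_{f^\pm}w=(1\mp0.9\,\mathsf D)^my$. Both are exponentially ISS and δISS. The following proposition is proved in Appendix B.

**Proposition 2.**

**A.** *Every predictor $g$, of any order, that satisfies one of the bounds (3) has $\|g-f^+\|_{\mathcal B}\ge1.9^m-2$.*

**B.** *Let $m=3$. Every convex set of continuous ISS or δISS predictors, of any common order, is at distance at least $0.7$ from $f^+$ or from $f^-$ in $\|\cdot\|_{\mathcal B}$.*

Part A holds for every kernel and every amount of data. Part B builds on the classical nonconvexity of the set of stable polynomials. It shows that no single RKHS ball of continuous predictors can meet both goals, whatever its center or radius.

### B. Cascaded predictors

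We impose a small-gain condition on each of several stages instead of on the whole predictor. Choose integers $q\ge1$ and $p\ge m$, and set

$$N=2q,\qquad\eta=2^{-N-1}.$$

For a predictor $g$ of any order, define

$$\zeta_t(g,w)=\big((E_gw)_{t-p:t-1},\ \eta\,y_{t-p:t-1},\ u_{t-p:t}\big)\in\mathbb R^{3p+1}.$$

Given *stages* $h_j:\mathbb R^{3p+1}\times\mathbb R^d\to\mathbb R$, $0\le j<N$, let

$$g_0=0,\qquad g_{j+1}[w]_t=g_j[w]_t+h_j\big(\zeta_t(g_j,w),z_t(w)\big).\tag{4}$$

By induction, $g_j$ has order $jp$. We call $g=g_N$ the *cascade*. Each stage reads the residuals left by its predecessors. The entries $\eta y$ are too weak to destroy stability, but they allow arbitrary accuracy with a fixed $p$.

**Proposition 3.** *If each $h_j$ is independent of $z$ and $\frac14$-Lipschitz in $\zeta$, then any two solutions of $\Sigma(g)$ satisfy*

$$|\tilde y_t|\le2^N\max\big\{2^{N-t/p}|\tilde x_0|,\ |\tilde u_{0:t}|,\ |\tilde\varepsilon_{0:t}|\big\},\qquad t\ge0,\tag{5}$$

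*and $\Sigma(g)$ is exponentially δISS. If instead $|h_j(\zeta,z)|\le|\zeta|/4$ for all $j,\zeta,z$, then (5) holds without tildes and $\Sigma(g)$ is exponentially ISS.*

The proof is in Appendix C. This settles (G1) for any rule that selects such stages.

### C. Splitting a predictor into stages

Let $f:K\to\mathbb R$ be bounded. Denote by $a_i$ and $b_i$ the difference quotients $q\,(f(v/q)-f(0))$, where $v$ is the unit vector of the entry $y_{t-i}$ and $u_{t-i}$, respectively. With $r=j/q$, define

$$
\begin{aligned}
P_jf[w]_t&=rf(0)+\sum_{i=1}^mr^ia_iy_{t-i}+\sum_{i=0}^mr^{i+1}b_iu_{t-i},&&0\le j\le q,\\
P_{q+j}f(z)&=f(0)+\frac{f(rz)-f(0)}{r},&&1\le j\le q .
\end{aligned}
$$

This sequence runs from $P_0f=0$, through an affine approximation of $f$, to $P_Nf=f$. Its increments are $V_jf=P_{j+1}f-P_jf$. The operators $P_j$ and $V_j$ are linear. Since $|a_i|,|b_i|\le2q\|f\|_K$, they satisfy

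$$\|P_jf\|_K\le3qd\,\|f\|_K,\qquad\|V_jf\|_K\le6qd\,\|f\|_K.\tag{6}$$

**Definition 3.** The pair $(q,p)$ is *tuned* to $(\Gamma,L,\omega)$ if

$$q\ge40\,\Gamma d^2L,\qquad80\,\Gamma d\,\omega(1/q)\le1,\qquad p\ge3mq^{8m+1}.\tag{7}$$

In particular, $(q,3mq^{8m+1})$ is tuned to any given class for all large $q$.

The next proposition, proved in Appendix D, is the core of the article. It shows that each increment is a small-gain function of the finite window available to its stage.

**Proposition 4.** *Let $(q,p)$ be tuned to $(\Gamma,L,\omega)$, and let $0\le j<N$. If $f\in\delta\mathcal F(\Gamma,L,\omega)$, then*

$$\big|V_jf[w]_0-V_jf[w']_0\big|\le\tfrac18\big|\zeta_0(P_jf,w)-\zeta_0(P_jf,w')\big|,\qquad w,w'\in\mathcal B.\tag{8}$$

*If $f\in\mathcal F(\Gamma,L,\omega)$, then*

$$\big|V_jf[w]_0\big|\le\tfrac18\big|\zeta_0(P_jf,w)\big|,\qquad w\in\mathcal B.\tag{9}$$

*In both cases, $P_jf$ is $dL$-Lipschitz and bounded by $2dL$ on $K$, and $V_jf$ is $1/(40\Gamma)$-Lipschitz and bounded by $1$ on $K$.*

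Errors in the individual stages propagate as follows.

**Lemma 1.** *Suppose that each $h_j$ is $\frac14$-Lipschitz in $\zeta$ and that*

$$\big|h_j(\zeta_0(P_jf,w),z_0(w))-V_jf[w]_0\big|\le\sigma,\qquad w\in\mathcal B .$$

*Then $\|g-f\|_{\mathcal B}\le2^N\sigma$.*

*Proof.* Put $\beta_j=\|g_j-P_jf\|_{\mathcal B}$, so that $\beta_0=0$. On $\mathcal B$ we have $|\zeta_0(g_j,w)-\zeta_0(P_jf,w)|\le\beta_j$. Hence (4) gives $\beta_{j+1}\le\frac54\beta_j+\sigma$, and $\beta_N\le2^N\sigma$. ∎

## IV. Learning ISS Models

The procedure starts from a *pilot* $\hat f$, which is any bounded function on $K$ computed from the data. Ordinary kernel ridge regression with any continuous kernel is admissible. We clip the increments of the pilot:

$$h_j(\zeta,z)=\operatorname{sat}_{|\zeta|/4}\big(V_j\hat f(\operatorname{sat}_1z)\big).\tag{10}$$

**Theorem 1.** *Let $q\ge1$ and $p\ge m$, let $\hat f$ be any pilot, and let $g$ be the cascade with stages (10).*

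**A.** *$\Sigma(g)$ is exponentially ISS, and (5) holds without tildes.*

**B.** *If $(q,p)$ is tuned to $(\Gamma,L,\omega)$, then every $f\in\mathcal F(\Gamma,L,\omega)$ satisfies*

$$\|g-f\|_{\mathcal B}\le3dN2^N\,\|\hat f-f\|_K .$$

*Proof.* Part A follows from Proposition 3. For Part B, note that $\operatorname{sat}_c(v)$ is $1$-Lipschitz in each of $c$ and $v$. In particular, $h_j$ is $\frac14$-Lipschitz in $\zeta$. By (9), clipping at level $|\zeta_0(P_jf,w)|/4$ leaves $V_jf[w]_0$ unchanged. Lemma 1 therefore applies with $\sigma=\max_j\|V_j(\hat f-f)\|_K$, which is at most $3dN\|\hat f-f\|_K$ by (6). ∎

**Remark 1.** If the pilot itself belongs to the class, Part B with $f=\hat f$ gives $g=\hat f$ on the box. Theorem 1 also admits pilots built from stationary kernels or nonlinear polynomial kernels, which cannot meet the ISS condition of [1] except trivially.

## V. Learning δISS Models

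Clipping does not control Lipschitz constants. For δISS, each stage is therefore fitted by a kernel regression with derivative constraints.

### A. Kernel functions with a certified slope

We call a kernel on $\mathbb R^D$ *regular* if

$$k(a,b)=\int\exp\big(\mathrm i\xi^\top(a-b)\big)S(\xi)\,d\xi,$$

where $S$ is even, continuous and strictly positive, and $\int(1+|\xi|^2)S(\xi)\,d\xi<\infty$. The Gaussian and Matérn-$3/2$ kernels are regular. For such a kernel, $\mathcal H(k)$ consists of the real functions

$$h(a)=\int\exp(\mathrm i\xi^\top a)H(\xi)\,d\xi\quad\text{with}\quad|h|_k^2=\int\frac{|H(\xi)|^2}{S(\xi)}\,d\xi<\infty;\tag{11}$$

see [18, Thm. 10.12].

Given a closed cube $Q\subset\mathbb R^D$ and $\ell,R>0$, choose a finite set $W\subset Q$ such that each $a\in Q$ has some $a'\in W$ with

$$R^2\int|\xi|_1^2\,\big|\exp(\mathrm i\xi^\top(a-a'))-1\big|^2S(\xi)\,d\xi\le\ell^2.\tag{12}$$

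By dominated convergence, any sufficiently fine grid will do. Define the convex set

$$\mathcal C(Q,\ell,R)=\{h\in\mathcal H(k):\ |h|_k\le R,\ \ |\nabla h(a)|_1\le\ell\ \text{ for all }a\in W\}.$$

**Lemma 2.** *Let $k$ be regular.*

**A.** *Every $h\in\mathcal C(Q,\ell,R)$ is $2\ell$-Lipschitz on $Q$.*

**B.** *For all $M,\sigma>0$ there is $R_0(k,Q,\ell,M,\sigma)$ such that, for $R\ge R_0$, every $\ell$-Lipschitz function $\phi:Q\to[-M,M]$ is within $\sigma$ of a member of $\mathcal C(Q,\ell,R)$, uniformly on $Q$.*

The proof is in Appendix E.

### B. Learning the stages

Fix a tolerance $\tau>0$ and a regular kernel $k$ on $\mathbb R^{3p+1}$. Let $Q=[-q,q]^{3p+1}$, take $R\ge R_0(k,Q,\frac18,1,\eta\tau)$, and put $\mathcal C=\mathcal C(Q,\frac18,R)$. Choose a finite set $\mathcal Z\subset\mathcal B$ that approximates every element of $\mathcal B$ within $\eta\tau/q$ on the times $-p-m,\dots,0$. None of these objects depends on the data.

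For $0\le j<N$, solve

$$h_j^\star\in\arg\min_{h\in\mathcal C}\ \max_{w\in\mathcal Z}\Big|h\big(\operatorname{sat}_q\zeta_0(P_j\hat f,w)\big)-V_j\hat f[w]_0\Big|,\tag{13}$$

and set $h_j=h_j^\star\circ\operatorname{sat}_q$.

The cost and the gradient constraints involve finitely many bounded linear functionals of $h$. Orthogonal projection onto the span of their representers preserves these functionals and does not increase $|h|_k$. In that span, the feasible set is compact and contains $0$. Thus (13) has a solution that is a finite combination of kernel slices and their first derivatives, and it is found by a second-order cone program. The $N$ programs are independent of one another.

The following theorem is the main result of the article.

**Theorem 2.** *Let $q\ge1$, $p\ge m$ and $\tau>0$. Let $k$ be regular, let $\hat f$ be any pilot, and let $g$ be the cascade obtained from (13).*

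**A.** *$\Sigma(g)$ is exponentially δISS and satisfies (5).*

**B.** *If $(q,p)$ is tuned to $(\Gamma,L,\omega)$, then every $f\in\delta\mathcal F(\Gamma,L,\omega)$ satisfies*

$$\|g-f\|_{\mathcal B}\le7dN2^N\,\|\hat f-f\|_K+\tau .\tag{14}$$

*Proof.* By Lemma 2.A, each $h_j$ is globally $\frac14$-Lipschitz. Proposition 3 then gives Part A.

For Part B, fix $j$ and put $\epsilon=\|\hat f-f\|_K$. By Proposition 4, $\zeta_0(P_jf,w)\in Q$ for $w\in\mathcal B$, because $1+2dL\le q$. By (8), the assignment

$$\zeta_0(P_jf,w)\longmapsto V_jf[w]_0$$

is a well-defined $\frac18$-Lipschitz function on a subset of $Q$, with values in $[-1,1]$. By McShane's theorem [19], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend the assignment to $Q$ and clip it to $[-1,1]$.

For $h\in\mathcal C$ and $w\in\mathcal B$, let

$$r_h(w)=h(\zeta_0(P_jf,w))-V_jf[w]_0,$$

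and let $\hat r_h(w)$ be the expression inside the absolute value in (13). Lemma 2.B, applied to the extension, gives $h^\circ\in\mathcal C$ with $|r_{h^\circ}|\le\eta\tau$ on $\mathcal B$. By (6) and Lemma 2.A, every $h\in\mathcal C$ satisfies

$$|\hat r_h-r_h|\le\tfrac14\cdot3qd\,\epsilon+6qd\,\epsilon\le7qd\,\epsilon .$$

Comparing the costs of $h_j^\star$ and $h^\circ$, we obtain $|r_{h_j^\star}|\le\eta\tau+14qd\,\epsilon$ on $\mathcal Z$.

The function $r_{h_j^\star}$ depends only on $w_{-p-m:0}$. Its Lipschitz constant is at most $(1+dL)/4+1/(40\Gamma)\le q$. Hence $|r_{h_j^\star}|\le2\eta\tau+14qd\,\epsilon$ on all of $\mathcal B$. Lemma 1 now gives (14). ∎

With $\tau$ no larger than the rate, any uniform convergence rate of the pilot over $\delta\mathcal F(\Gamma,L,\omega)$ passes to the stable model.

**Remark 2.** The bound extends to simulation over an infinite horizon. Let $w$ satisfy $y_t=f[w]_t+\varepsilon_t$ for $t\ge0$, and $|w_t|\le1$ for $t\ge-Np$. Then $w$ solves $\Sigma(g)$ with $\varepsilon$ replaced by $\varepsilon+f[w]-g[w]$. By (5), the output $\hat y$ of $\Sigma(g)$ with the same initial history and the inputs $(u,\varepsilon)$ satisfies

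$$\sup_{t\ge0}|\hat y_t-y_t|\le2^N\|g-f\|_{\mathcal B}.$$

**Remark 3.** Stability does not require knowledge of $(\Gamma,L,\omega)$. If these are unknown, one may try finitely many pairs $(q,p)$ and keep the cascade closest to the pilot in $\|\cdot\|_{\mathcal B}$. If one pair is tuned, the triangle inequality gives (14) with that pair's constant increased by $2$.

### C. Necessity of the gain condition

Theorem 2 reaches every smooth predictor that models with a fixed incremental gain can reach.

**Corollary 1.** *For $f\in C^1(K)$, the following are equivalent:*

1. *$f$ has finite incremental gain on the box.*
2. *$f$ is a limit in $\|\cdot\|_{\mathcal B}$ of cascades of the kind produced by Theorem 2, all with the same $(q,p)$.*
3. *$f$ is a limit in $\|\cdot\|_{\mathcal B}$ of predictors, of arbitrary orders, that satisfy (1) for all $w,w'\in\mathcal B$ with a common $\Gamma$.*
4. *There is a predictor $g$, of some order, such that $\|g-f\|_{\mathcal B}=0$ and $\Sigma(g)$ is exponentially δISS.*

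*Statements 1 and 4 remain equivalent with "gain" and "ISS" in place of "incremental gain" and "δISS".*

*Proof.* For 1 ⇒ 2, apply Theorem 2 with a tuned pair, $\hat f=f$ and $\tau\to0$.

For 2 ⇒ 4, the cascades have a common order and, by (15) in Appendix C, a common Lipschitz constant. Their values at the origin converge. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a predictor $g$ that agrees with $f$ on the box. The corresponding solutions converge at each fixed time, so (5) holds for $g$.

For 4 ⇒ 3, regard $w,w'\in\mathcal B$ as solutions of $\Sigma(g)$ driven by their residuals, and let the initial time tend to $-\infty$. This gives (1) for $g$. Finally, 3 ⇒ 1 because (1) passes to the limit.

For ISS, use Theorem 1 with $\hat f=f$ in one direction and the argument for 4 ⇒ 3 in the other. ∎

## VI. Consistency from One Trajectory

It remains to exhibit a pilot that converges uniformly. Take a regular kernel $k$ on $\mathbb R^d$ and radii with $R_n\to\infty$ and $R_n/\sqrt n\to0$. Let $I_n=\{t\le n:\bar z_t\in K\}$ and

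$$\hat f_n\in\arg\min_{h\in\mathcal C(K,L,R_n)}\ \sum_{t\in I_n}\big(h(\bar z_t)-\bar y_t\big)^2 .$$

Like (13), this reduces to a finite convex program. The next result is proved in Appendix F.

**Corollary 2.** *Let $\bar y_t=f(\bar z_t)+\varepsilon_t$, where $f|_K$ belongs to $\mathcal F(\Gamma,L,\omega)$ (resp. $\delta\mathcal F(\Gamma,L,\omega)$), and let $(q,p)$ be tuned. Assume that:*

- *$(\varepsilon_t)$ is a martingale difference sequence with bounded variances, for a filtration to which $(\bar z_t)$ is predictable;*
- *for every nonempty open $U\subset K$, almost surely $\liminf_n n^{-1}\#\{t\le n:\bar z_t\in U\}>0$.*

*Let $g^{(n)}$ be obtained from $\hat f_n$ by Theorem 1 (resp. Theorem 2 with $\tau=1/n$). Then every $\Sigma(g^{(n)})$ is exponentially ISS (resp. δISS), with order and constants independent of $n$ and of the data. Moreover, $\|g^{(n)}-f\|_{\mathcal B}\to0$ in probability.*

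By Proposition 2.A, the ISS and δISS models of [1] cannot converge in this sense, even for a stable linear system of order two.

## VII. Concluding Remarks

Imposing a small-gain condition stage by stage removes the bias of the norm constraint and keeps global stability for every dataset. For $C^1$ predictors on a box, finite incremental gain is exactly the condition under which δISS models of fixed order and gain can be arbitrarily accurate.

Three limitations remain. The accuracy results do not cover nonsmooth predictors, or ISS and δISS systems whose gain in the sense of Definition 2 is infinite. We do not know whether the increase in order is necessary. Finally, the thresholds (7) and the factor $2^N$ are worst-case bounds, and a practical implementation of the δISS procedure would need much smaller windows and grids.

## Appendix

### A. Proof of Proposition 1

In the ISS case, $f(0)=0$ and we take $w'=0$ throughout. Choose $L$ and $\omega$ satisfying (2).

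First let $w,w'\in\mathcal B$ have the same input, and put $s=|E_fw-E_fw'|$. Both solve $\Sigma(f)$ from any initial time, driven by their residuals. Letting that time tend to $-\infty$ gives $|\tilde y|\le\kappa_{\rm e}(s)$. Thus $|\tilde y|=O(s)$ for small $s$, uniformly in the pair. Since $|\tilde y|\le2$, there is $\Gamma_0$ such that $|\tilde y|\le\Gamma_0s$ for all such pairs.

For different inputs, replace $u$ by $u'$ in $w$. This changes $E_fw$ by at most $L|\tilde u|$, so (1) holds with $\Gamma=\max\{1,\Gamma_0(1+L)\}$.

For the last claim, let $\Gamma_1$ be the $\ell^\infty$ gain from $\varepsilon$ to $y$ of the linearization. For $u=0$, we have $|y|\le\Gamma_1(s+\omega(|y|)|y|)$. Since $|y|\le\kappa_{\rm e}(s)$, this gives $|y|\le2\Gamma_1s$ for small $s$. The rest is unchanged. ∎

### B. Proof of Proposition 2

*Part A.* The absolute values of the coefficients of $f^+$ sum to $1.9^m-1$. Choose $w=(y,0)\in\mathcal B$ with $y$ matching their signs. Then $f^+[w]_0-f^+[-w]_0=2(1.9^m-1)$. Either bound in (3) gives $|g[w]_0-g[-w]_0|\le2$, and the claim follows.

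*Part B.* The average of $f^+$ and $f^-$ is the predictor $-2.43\,y_{t-2}$. If the claim fails, convexity gives a continuous ISS or δISS predictor $g$ within $0.7$ of this average. By adding unused arguments, we may assume that its order is at least $3$.

Set $u=0$ and $\varepsilon=-g(0)$, noting that $g(0)=0$ in the ISS case. Then zero is a solution, and it attracts bounded sets of initial states uniformly. For $s\in[0,1]$, let $y^s$ be the solution whose initial outputs all equal $s$. The set

$$J=\{s\in[0,1]:|y^s_t|\le1\text{ for all }t\ge0\}$$

is closed and contains $0$. For $s\in J$ and $t\ge0$,

$$2.43\,|y^s_{t-2}|\le|y^s_t|+2\cdot0.7\le2.4 .$$

Hence $|y^s_t|<1$ for all $t\ge-2$, and in particular $1\notin J$.

By uniform attraction, all solutions $y^s$ stay in $[-1,1]$ after a common finite time. Before that time they depend continuously on $s$. Thus $J$ is also open in $[0,1]$, which contradicts connectedness. ∎

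### C. Proof of Proposition 3

Take two solutions and extend them by zero before time $-Np$. In the ISS case, let the second be the zero solution, whose residuals all vanish because $h_j(0,\cdot)=0$. Put $e^j=E_{g_j}w$ and $\zeta^j_s=\zeta_s(g_j,w)$. In both cases, (4) gives

$$|\tilde e^{j+1}_s-\tilde e^j_s|\le\tfrac14|\tilde\zeta^j_s| .$$

Since $e^0=y$, induction on $j$ yields

$$|\tilde e^j_s|\le(5/4)^j\sup_{r\le s}|\tilde w_r|.\tag{15}$$

Fix $t\ge0$ and define

$$\|a\|_t=\sup_{s\le t}2^{-(t-s)/p}|a_s|,\qquad X_j=\max\{\|\tilde e^j\|_t,\ \eta\|\tilde y\|_t,\ \|\tilde u\|_t\}.$$

These numbers are finite by (15). The vector $\zeta^j_s$ looks back at most $p$ steps, so $\|\tilde\zeta^j\|_t\le2X_j$. Therefore $X_j\le X_{j+1}+X_j/2$, that is, $X_j\le2X_{j+1}$. It follows that

$$\|\tilde y\|_t\le2^N\max\{\|\tilde e^N\|_t,\ \eta\|\tilde y\|_t,\ \|\tilde u\|_t\}.$$

Since $2^N\eta=\frac12$, the middle entry can be dropped.

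For $s\ge0$, we have $\tilde e^N_s=\tilde\varepsilon_s$. For $s<0$, we have $|\tilde u_s|\le|\tilde x_0|$ and, by (15), $|\tilde e^N_s|\le2^N|\tilde x_0|$. This proves (5). The state consists of the last $Np$ outputs and inputs, so (5) implies the exponential estimate of Definition 1. ∎

### D. Proof of Proposition 4

We treat both classes together. A pair $(w,w')\in\mathcal B^2$ is *admissible* without restriction for $\delta\mathcal F$, and if $w'=0$ for $\mathcal F$. In this proof, "gain" refers to (1) on admissible pairs. For $f\in\mathcal F$, all $P_jf$ vanish at the origin, so (9) is (8) with $w'=0$.

*1) Size of the increments.* We have $|a_i|,|b_i|\le L$ and $\nabla P_{q+j}f(z)=\nabla f(jz/q)$ for $1\le j\le q$. Hence every $P_jf$ is $dL$-Lipschitz, is bounded by $2dL$, and has a gradient with modulus $\omega$. The Lipschitz constant of $V_jf$ is at most

- $d(m+1)L/q$ for $j<q$;
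- $(d+1)\,\omega(1/q)$ for $j=q$;
- $\omega(1/q)$ for $j>q$.

For $j=q$, we used that each difference quotient is a partial derivative of $f$ at a point within $1/q$ of the origin. By (7), all three numbers are at most $1/(40\Gamma)$. Since $|V_jf(0)|\le L/q$, we also get $\|V_jf\|_K\le1$.

*2) Every $P_jf$ has gain $2\Gamma$.* For $F=P_{q+j}f$ and $r=j/q>0$,

$$E_Fw-E_Fw'=\big(E_f(rw)-E_f(rw')\big)/r .$$

The pair $(rw,rw')$ is admissible, so $F$ has gain $\Gamma$.

The predictors $P_qf$ and $P_{q+1}f$ differ by a $1/(40\Gamma)$-Lipschitz function. Consequently,

$$|\tilde w|\le\Gamma\max\{|E_{P_qf}w-E_{P_qf}w'|,\ |\tilde u|\}+|\tilde w|/40,$$

and $P_qf$ has gain $2\Gamma$.

The case $j=0$ is trivial. For $0<j<q$, let $r=j/q$ and $\tilde e=E_{P_jf}w-E_{P_jf}w'$. Define $Y_s=r^{-s}\tilde y_s$ and $U_s=r^{1-s}\tilde u_s$ for $s\le0$. Then

$$Y_s-\sum_{i=1}^ma_iY_{s-i}-\sum_{i=0}^mb_iU_{s-i}=r^{-s}\tilde e_s .$$

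Apply the gain of $P_qf$ to the admissible pair $((Y,U)/2,0)$. Since $r^{-s}\le1$, this gives $|\tilde y_0|\le2\Gamma\max\{|\tilde e|,|\tilde u|\}$. Shifting gives the same bound at all earlier times.

*3) A finite-window inequality.* Fix $F=P_jf$ and an admissible pair. Put $\tilde e=E_Fw-E_Fw'$ and

$$T=mq^{8m},\qquad\mu=\max\{|\tilde e_{-T:0}|,|\tilde u_{-T:0}|\},\qquad\Delta=|\tilde w_{-T-m:0}| .$$

We claim that

$$|\tilde w_0|\le2\Gamma\mu+\Delta/2.\tag{16}$$

Suppose first that $\Delta\le1/q$. We use a slowly varying cutoff, as is customary for banded linear operators. Let $\varphi_t=\max\{0,1+t/T\}$ and $w''_t=w'_t+\varphi_t\tilde w_t$. The pair $(w'',w')$ is admissible, and its residuals agree for $t\le-T$.

For $-T<t\le0$, the regressors $z,z',z''$ of $w,w',w''$ at time $t$ satisfy

$$|z-z'|\le\Delta,\qquad|z''-z'|\le\Delta,\qquad|z''-z'-\varphi_t(z-z')|\le m\Delta/T .$$

Expanding $F(z)$ and $F(z'')$ to first order at $z'$ gives

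$$\big|(E_Fw''-E_Fw')_t-\varphi_t\tilde e_t\big|\le\big(dLm/T+2\omega(1/q)\big)\Delta .$$

Also, $|u''-u'|\le\mu$ and $w''_0-w'_0=\tilde w_0$. By Step 2,

$$|\tilde w_0|\le2\Gamma\mu+\big(2\Gamma dLq^{-8m}+4\Gamma\omega(1/q)\big)\Delta,$$

and (7) yields (16).

Suppose now that $\Delta>1/q$. We replace the remote past by a periodic one. Partition $[-1,1]^{4m}$ into $q^{8m}$ cubes of side $2/q^2$. Among the $q^{8m}+1$ times $0,-m,\dots,-T$, there are two, $t_1<t_2$, at which the joint state $(x_t,x'_t)$ lies in the same cube. Define

$$\bar w_t=w_t\quad(t\ge t_1),\qquad\bar w_t=\bar w_{t+t_2-t_1}\quad(t<t_1),$$

and define $\bar w'$ from $w'$ in the same way. The new pair is admissible, and $|\bar u-\bar u'|\le\mu$.

Because $t_2-t_1\ge m$, the state of $\bar w$ at time $t_1$ equals $x_{t_2}$, which is within $2/q^2$ of $x_{t_1}$. Thus $|(E_F\bar w-E_Fw)_t|\le2dL/q^2$ for $t\ge t_1$, and likewise for $w'$. For $t<t_1$, both new residual sequences repeat their values at time $t+t_2-t_1$. Hence

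$$|E_F\bar w-E_F\bar w'|\le\mu+4dL/q^2 .$$

Step 2 and (7) give $|\tilde w_0|\le2\Gamma\mu+8\Gamma dL/q^2\le2\Gamma\mu+1/(2q)$. This proves (16).

*4) Iteration.* Put

$$\nu=|\zeta_0(F,w)-\zeta_0(F,w')|,\qquad\Delta_i=|\tilde w_{-m-i(T+m):-1}|,\quad0\le i\le N+1 .$$

By (7), $m+(N+1)(T+m)\le3mq^{8m+1}\le p$, so all these windows lie in $\{-p,\dots,-1\}$. Applying (16) at each time in the window of $\Delta_i$ gives

$$\Delta_i\le2\Gamma\nu+\Delta_{i+1}/2,\qquad0\le i\le N .$$

Therefore $\Delta_0\le4\Gamma\nu+\eta\Delta_{N+1}$. The vector $\zeta_0$ contains $\eta y_{-p:-1}$ and $u_{-p:0}$, so $\eta\Delta_{N+1}\le\nu$ and $|\tilde u_0|\le\nu$. It follows that

$$|z_0(w)-z_0(w')|\le5\Gamma\nu .$$

Since $V_jf$ is $1/(40\Gamma)$-Lipschitz, (8) follows. ∎

### E. Proof of Lemma 2

*Part A.* By (11) and the Cauchy–Schwarz inequality, $\int(1+|\xi|_1)|H(\xi)|\,d\xi<\infty$. Thus $h$ is $C^1$ and can be differentiated under the integral. The same inequality and (12) give $|\nabla h(a)-\nabla h(a')|_1\le\ell$, where $a'\in W$ is the point associated with $a\in Q$. Hence $|\nabla h|_1\le2\ell$ on the convex set $Q$.

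*Part B.* Let $\pi$ be the componentwise projection onto $Q$, and set

$$c(a)=\max\{0,\,M-\ell\operatorname{dist}(a,Q)\},\qquad\bar\phi(a)=\max\big\{-c(a),\min\{c(a),\phi(\pi a)\}\big\}.$$

The function $\bar\phi$ is $\ell$-Lipschitz, equals $\phi$ on $Q$, and is bounded by $M$. Its support lies in a cube that does not depend on $\phi$.

Let $\psi$ be a Schwartz probability density with compactly supported Fourier transform, for instance the normalized square of a real band-limited Schwartz function. Rescale it so that $\ell\int|a|\psi(a)\,da\le\sigma$. Then $h=\bar\phi*\psi$ is smooth, $\ell$-Lipschitz, and within $\sigma$ of $\bar\phi$. In particular, it meets the gradient constraints for any $W$.

The Fourier transform of $h$ has a compact support and a bound that are both independent of $\phi$. On that support, $S$ is bounded away from zero. By (11), $|h|_k$ is at most a constant $R_0$ independent of $\phi$. ∎

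### F. Proof of Corollary 2

By Theorems 1 and 2, it suffices to show that $\|\hat f_n-f\|_K\to0$ in probability. On $K$, the function $f$ is $L$-Lipschitz and bounded by $2L$. Lemma 2.B therefore gives deterministic $f_n\in\mathcal C(K,L,R_n)$ with $\|f_n-f\|_K\to0$.

Let $Z_n=\sum_{t\in I_n}\varepsilon_tk(\cdot,\bar z_t)$. This is a martingale in $\mathcal H(k)$, and $k$ is bounded, so $\mathbb E|Z_n|_k^2=O(n)$. Comparing the costs of $\hat f_n$ and $f_n$ gives

$$\gamma_n:=\frac1n\sum_{t\in I_n}\big(\hat f_n(\bar z_t)-f(\bar z_t)\big)^2\le\|f_n-f\|_K^2+\frac{4R_n}{n}|Z_n|_k .$$

Hence $\gamma_n\to0$ in probability.

Fix $\theta>0$ and partition $K$ into finitely many cubes of side at most $\theta$. Let $\pi_n$ be the smallest fraction of the first $n$ regressors that falls in one of them. By assumption, $\liminf_n\pi_n>0$ almost surely. Whenever $\pi_n>0$, each cube contains a regressor at which the squared error is at most $\gamma_n/\pi_n$. Since $\hat f_n-f$ is $3L$-Lipschitz on $K$,

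$$\|\hat f_n-f\|_K\le3L\theta+\sqrt{\gamma_n/\pi_n}.$$

The last term tends to zero in probability, and $\theta$ is arbitrary. ∎
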